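# The gain from second-stage branching: sharp bounds on tree size in scenario decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much branching on second-stage variables can shrink a branch-and-bound tree for a nonconvex two-stage problem when the nonanticipativity constraints are dropped, as in MUSE-BB. The benchmark is the smallest tree that branches only on the $N_x$ first-stage variables and solves its subproblems exactly. Every full-space tree with $L$ leaves yields such a tree with at most $(1+(L-1)/N_x)^{N_x}$ leaves, and the exponent is sharp. Hence nothing is gained for $N_x=1$, whatever the convergence orders. We then consider a unique nondegenerate minimizer with inactive first-stage constraints, at which the gradients of the scenario value functions are not all zero. For tolerance $\varepsilon$, the smallest first-stage tree has $\Theta(\varepsilon^{-q/2})$ leaves, where $q$ counts the coordinates occurring in these gradients. Under a constant rank condition, which holds for affine constraints, every full-space tree has $\Omega(\varepsilon^{-\kappa/2})$ leaves, where $\kappa$ measures how sparsely the gradients can be spanned. This order is attained after adding redundant linear second-stage variables. For gradients in general position, $\kappa<q$ exactly when there are more first-stage variables than scenarios. With two scenarios, the exponent then drops from $N_x/2$ to $\lceil\log_2(N_x+1)\rceil/2$.

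**Keywords** Two-stage stochastic programming · Decomposition · Clustering · Tree size · Lower bounds

## 1 Introduction

In a two-stage stochastic program, finitely many scenarios share a first-stage decision, and each has its own recourse decision. Scenario decomposition obtains lower bounds by giving each scenario a private copy of the first-stage variables. A branch-and-bound (B&B) search then forces these copies together. The search may branch on the first-stage variables alone, or on the second-stage variables as well. We study how much smaller the tree can be in the latter case.

### 1.1 Problem formulation and notation

We consider the two-stage problem

$$
f^*:=\min_{x\in\mathcal X,\ y_s\in\mathcal Y_s}\ \sum_{s=1}^{N_s}w_sf_s(x,y_s)\quad\text{s.t.}\quad g_s(x,y_s)\le0,\ \ h_s(x,y_s)=0\quad\forall s. \tag{TSP}
$$

The sets $\mathcal X\subset\mathbb R^{N_x}$ and $\mathcal Y_s$ are compact boxes with nonempty interior, and the weights $w_s>0$ sum to one. All functions are continuous, and TSP is feasible. First-stage costs and constraints are included in every scenario.

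Let $\mathcal F_s\subset\mathcal X\times\mathcal Y_s$ be the feasible set of scenario $s$, and let $v_s(x):=\min\{f_s(x,y_s):(x,y_s)\in\mathcal F_s\}$ be the *scenario value function*. We write $x_i$ for a coordinate of $x$, and $x^s$ for the copy of $x$ in scenario $s$. The equations $x^s=x^1$ are the *nonanticipativity constraints* (NACs). The width of a box is its longest edge, and $|\cdot|$ is the Euclidean norm.

### 1.2 Literature overview

The projection-based algorithms [2–4] branch only on $x$. Robertson et al. [5] showed that their bounds can have low convergence order, and concluded that they are prone to the cluster effect [6–8], i.e., to an accumulation of nodes near minimizers. In response, Langiu et al. [1] proposed MUSE-BB, which drops the NACs and branches on all variables in one tree. They proved first-order convergence for Lipschitz functions and relaxations, including cases where first-stage branching has lower order.

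Bounds on the size of B&B trees are known mainly for integer programs, e.g., for general disjunctions [9], for products of blocks [10], and for dual decomposition of random packing problems [11]. It is also known that additional variables can shrink trees [12], and that branching on linear images of the first-stage variables can be useful [13]. Those images are shared by all scenarios, whereas a second-stage variable belongs to only one.

Our proofs borrow ideas from complexity theory. We view two scenarios as players looking for a coordinate on which they disagree, as in the game of Karchmer and Wigderson [14]. We count nodes with an adversary, in the spirit of [15]. One step of this adversary is a nonlinear variant of the "safe subset" argument of Assadi et al. [16] for linear queries.

### 1.3 Limits of a comparison by convergence order

The convergence orders of the two approaches refer to widths in different spaces, and therefore do not rank the resulting trees. Indeed, [1] leaves open whether the higher order of MUSE-BB reduces clustering. The estimates of [6–8] cannot decide this. They count the boxes of a sufficient width that cover a neighborhood of a minimizer, and do not exclude much smaller trees made of elongated boxes. To our knowledge, the smallest trees of the two approaches have not been compared before.

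### 1.4 A comparison by tree size

We compare these smallest trees directly, with the NACs dropped in both. For $N_x=1$ they have the same size. This covers all examples and test problems in [1]. For larger $N_x$, the first-stage tree can be larger by a power $N_x$, and no more.

At a nondegenerate minimizer with inactive first-stage constraints, we find the best clustering exponent over all formulations of the second stage that satisfy a constant rank condition. It depends only on the span of the gradients $\nabla v_s(x^*)$. A gain is possible because a disagreement between scenarios on a linear form can be traced to one coordinate by binary search.

Section 2 defines the trees, and Sect. 3 compares them for arbitrary problems. Section 4 derives the exponents. Section 5 gives an instance on which second-stage branching also beats first-stage branching with optimal Lagrange multipliers, and Sect. 6 concludes.

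## 2 Trees for decomposable bounding subproblems

In this section we describe the certificates produced by both kinds of algorithms, independently of their branching rules.

**Definition 1** (*scenario bound*) A *tuple* consists of one point $(x^s,y_s)\in\mathcal F_s$ for each $s$. Its *value* is $\sum_sw_sf_s(x^s,y_s)$. A node $n=X\times Y_1\times\dots\times Y_{N_s}$ *contains* the tuple if $(x^s,y_s)\in X\times Y_s$ for all $s$. The *scenario bound* $\mathrm{SP}(n)$ is the least value of a tuple contained in $n$, or $+\infty$ if there is none.

Thus $\mathrm{SP}(n)$ results from dropping the NACs and solving every subproblem globally.

**Definition 2** (*$\varepsilon$-tree*) An *$\varepsilon$-tree* is a finite binary tree of boxes whose root is the whole domain. Each inner node is *cut* at an interior value of one variable into two closed boxes, and each leaf satisfies $\mathrm{SP}(n)\ge f^*-\varepsilon$. It is a *first-stage tree* if only first-stage variables are cut. We denote the least number of leaves by $L(\varepsilon)$ for all $\varepsilon$-trees, and by $P(\varepsilon)$ for first-stage trees.

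Clearly $L(\varepsilon)\le P(\varepsilon)$. A multisection is a sequence of cuts, and relaxing the subproblems only weakens the bound. Lower bounds on $L(\varepsilon)$ therefore apply to MUSE-BB without range reduction, for any branching rule. They also apply if a range reduction removes a slab with scenario bound at least $f^*-\varepsilon$, provided that the slab is counted as a leaf.

## 3 Projection of full-space trees

We first show that second-stage cuts can always be removed, at a cost that depends only on $N_x$.

**Theorem 1** (projection) *If TSP has an $\varepsilon$-tree with $L$ leaves, then*

$$P(\varepsilon)\le\Big(1+\frac{L-1}{N_x}\Big)^{N_x}.$$

*In particular, $P(\varepsilon)=L(\varepsilon)$ if $N_x=1$.*

*Proof* Suppose the tree cuts $x_i$ at $b_i$ distinct values, so that $\sum_ib_i\le L-1$. These values divide $\mathcal X$ into a grid of $\prod_i(b_i+1)\le(1+(L-1)/N_x)^{N_x}$ cells. The grid can be generated by first-stage cuts.

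Take a cell $X$ and a tuple with all $x^s\in X$, and descend the given tree. At a first-stage cut, $X$ lies on one side, and we go to that side. A second-stage cut concerns one coordinate of one scenario, and we go to a side containing that coordinate of the tuple. We arrive at a leaf containing the tuple, whose value is therefore at least $f^*-\varepsilon$. ∎

In Example 1 of [1], second-stage branching raises the convergence order from $1/2$ to $1$. By Theorem 1, it nevertheless saves no leaf. The next example shows that the exponent $N_x$ cannot be lowered.

**Example 1** Let $\mathcal X=[0,2m]^{N_x}$ for a positive integer $m$, and let $w_1=w_2=\varepsilon=1/2$. In scenario 1, the constraints force $y\in[0,1]^{N_x}$ to be a unit vector $e_i$, and $f_1=\sum_iy_i\cos\pi x_i$. In scenario 2, $f_2=-\min_i\cos\pi x_i$. Then $v_1=-v_2$ and $f^*=0$.

With $N_x-1$ cuts on $y$ we determine the index $i$. We then cut $x_i$ into slabs of width $1/4$, each with bound at least $-\pi/8$. Hence $L(\varepsilon)\le8mN_x$.

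At points with even integer coordinates, $v_2=-1$. A box containing two such points also contains a point with an odd coordinate, where $v_1=-1$, so its bound is $-1$. Hence $P(\varepsilon)\ge(m+1)^{N_x}$.

## 4 Tree size at regular minimizers

We now fix the problem and let $\varepsilon\to0$. Section 4.1 states the main result, Sects. 4.2 and 4.3 prove it, and Sect. 4.4 evaluates the exponent. Implied constants may depend on the problem, including $N_s$, but not on $\varepsilon$ or the tree.

### 4.1 Preliminaries

**Assumption 1** (*regular minimizer*) All functions are $\mathcal C^2$ on a neighborhood of their domain, and TSP has a unique global minimizer $z^*=(x^*,y^*)$. With the variable bounds counted among the $g_s$, the $y_s$-gradients of the active constraints are linearly independent in each scenario. Strict complementarity and the second-order sufficient condition hold at $z^*$.

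In particular, $x^*$ is interior to $\mathcal X$, and no constraint on $x$ alone is active. We translate so that $z^*=0$ and $f_s(0)=0$ for all $s$. Write the multipliers as $w_s\mu_s$ and $w_s\nu_s$, and set

$$\Lambda_s:=f_s+\mu_s\cdot g_s+\nu_s\cdot h_s,\qquad\gamma_s:=\nabla_x\Lambda_s(0).$$

Stationarity gives $\nabla_{y_s}\Lambda_s(0)=0$ and

$$\sum_sw_s\gamma_s=0. \tag{1}$$

By the implicit function theorem, each scenario has a *policy*, i.e., a $\mathcal C^2$ map $\pi_s$ near $0$ with $\pi_s(0)=0$ such that all constraints active at $0$ vanish at $(x,\pi_s(x))$. Near $0$ these points are feasible, and $f_s=\Lambda_s$ on them. Hence

$$f_s(x,\pi_s(x))\le\gamma_s\cdot x+C_1|x|^2. \tag{2}$$

Together with (1) and $\sum_sw_sv_s\ge0$, this gives $v_s(x)=\gamma_s\cdot x+O(|x|^2)$. Thus $\gamma_s=\nabla v_s(0)$ does not depend on how the second stage is formulated. We define

$$G:=\operatorname{span}\{\gamma_1,\dots,\gamma_{N_s}\},\qquad p:=\dim G,$$

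and let $q$ be the number of coordinates in which some $\gamma_s$ is nonzero.

**Definition 3** (*dyadic rank*) For a subspace $K\subset\mathbb R^{N_x}$, let $\kappa(G\mid K)$ be the least $k\ge0$ such that

$$G\subset K+\operatorname{span}\{a_1,\dots,a_k\}$$

for vectors $a_j$ with at most $2^{j-1}$ nonzero entries. The *dyadic rank* of $G$ is $\kappa:=\kappa(G\mid\{0\})$.

Clearly $p\le\kappa\le q$. With each variable of TSP we associate a function of $x$: the coordinate $x_i$ for a first-stage variable, and the corresponding component of $\pi_s$ for a second-stage variable. Let $\Psi$ be the family of these functions.

**Assumption 2** (*constant rank*) The policies can be chosen such that the Jacobian of every subfamily of $\Psi$ has constant rank near $0$.

This resembles the constraint qualification of Janin [17]. It holds if the active constraints are affine, because the policies can then be taken affine. It also holds if any $N_x$ of the distinct nonconstant members of $\Psi$ have independent gradients at $0$.

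MUSE-BB does not compute $\mathrm{SP}(n)$. It replaces each function by a subtangent of a convex relaxation at the midpoint of the node, which gives a linear programming bound $\mathrm{LP}(n)\le\mathrm{SP}(n)$. Affine constraints are kept exactly. To cover this bound we use a standard property [18].

**Assumption 3** (*second-order relaxations*) On boxes of width $W$, the convex relaxations of $f_s$, $g_s$ and $\pm h_s$ underestimate these functions by $O(W^2)$.

The subtangents then underestimate by at most $\tau W^2$ for some $\tau$ (cf. [19]). Indeed, if $\ell$ is a subtangent for $\phi$ at the midpoint $\bar z$, then

$$\ell(z)=2\ell(\bar z)-\ell(2\bar z-z)\ge2\phi(\bar z)-\phi(2\bar z-z)-O(W^2)\ge\phi(z)-O(W^2).$$

**Theorem 2** (clustering exponents) *Let Assumption 1 hold, and let $G\ne\{0\}$. Then, as $\varepsilon\to0$:*

*(a) $P(\varepsilon)=\Theta(\varepsilon^{-q/2})$.*

*(b) $L(\varepsilon)=\Omega(\varepsilon^{-p/2})$. Under Assumption 2, $L(\varepsilon)=\Omega(\varepsilon^{-\kappa/2})$.*

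*(c) One can add fewer than $2\kappa q$ second-stage variables to each scenario, each defined by an equation $u=a\cdot x$ independent of $\varepsilon$, such that the extended problem has $\varepsilon$-trees with $O(\varepsilon^{-\kappa/2})$ leaves. Under Assumption 3, these trees can be chosen with $\mathrm{LP}(n)\ge f^*-\varepsilon$ at every leaf.*

We give the added variables bounds that are never active. The extension then preserves $v_s$, $P(\varepsilon)$ and Assumption 1. If the active constraints are affine, the extended problem also satisfies Assumption 2, and so has $L(\varepsilon)=\Theta(\varepsilon^{-\kappa/2})$. Part (a) has the order suggested by the classical estimates [6–8] and serves as the benchmark.

### 4.2 Lower bounds

All lower bounds follow by limiting the volume that one node can account for within the cube $\mathcal C:=[-\sqrt\varepsilon,\sqrt\varepsilon]^{N_x}$.

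**Lemma 1** (first volume bound) *Under Assumption 1, $L(\varepsilon)=\Omega(\varepsilon^{-p/2})$ and $P(\varepsilon)=\Omega(\varepsilon^{-q/2})$.*

*Proof* For a leaf $n$, let $Z_n$ be the set of $x\in\mathcal C$ with $(x,\pi_1(x),\dots,\pi_{N_s}(x))\in n$. These sets cover $\mathcal C$.

Given $x,x'\in Z_n$, place scenario $s$ at $(x',\pi_s(x'))$ and every other scenario $t$ at $(x,\pi_t(x))$. The leaf contains this tuple. By (1) and (2), its value is at most $w_s\gamma_s\cdot(x'-x)+C_1N_x\varepsilon$. Since the value is at least $-\varepsilon$, symmetry gives $|\gamma_s\cdot(x'-x)|=O(\varepsilon)$ for all $s$.

Hence $Z_n$ fills a fraction $O(\varepsilon^{p/2})$ of $\mathcal C$. In a first-stage tree, $Z_n$ is a box, so its edges in the $q$ relevant coordinates have length $O(\varepsilon)$. The fraction is then $O(\varepsilon^{q/2})$. ∎

For the stronger bound, let Assumption 2 hold. Given a subfamily $\Theta\subset\Psi$, let $K_\Theta$ be the span of its gradients at $0$. The constant rank theorem provides a $\mathcal C^2$ chart $\chi$ near $0$ whose first $\dim K_\Theta$ components belong to $\Theta$. In this chart, every $\psi\in\Psi$ with $\nabla\psi(0)\in K_\Theta$ depends only on those components.

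The following facts therefore hold within distance $O(\varepsilon)$ of any $x\in\mathcal C$. Here and below, error terms are uniform in $x$.

* **(R1)** If $\nabla\psi(0)\in K_\Theta$, then $\psi$ is constant on each level set of $\Theta$.
* **(R2)** For fixed $\Delta\perp K_\Theta$ and $t=O(\varepsilon)$, the curve $c(t):=\chi^{-1}(\chi(x)+t\,D\chi(0)\Delta)$ stays in the level set of $\Theta$ through $x$, and $c(t)=x+t\Delta+o(\varepsilon)$.
* **(R3)** Two points of a level set of $\Theta$ are joined in that set by a path within $o(\varepsilon)$ of the segment between them. Such a path is the preimage under $\chi$ of the segment between their images.

By a *sequence* we mean a list $\sigma=(\psi_1,\dots,\psi_l)$ of members of $\Psi$, with $0\le l<\kappa$, whose gradients at $0$ are independent. Every sequence counts as an extension of itself. The next lemma shows that so few functions cannot expose a violation of the NACs.

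**Lemma 2** (adversary) *Let Assumptions 1 and 2 hold, and let $G\neq\{0\}$. There is a constant $R$ such that, for all small $\varepsilon$ and every $x\in\mathcal C$, one can assign to each sequence $\sigma$ points $x^s(\sigma)$ within $R\varepsilon$ of $x$ with the following properties.*

*(i) The tuple $T(\sigma)$ of the points $(x^s(\sigma),\pi_s(x^s(\sigma)))$ has value below $-\varepsilon$.*

*(ii) If $\psi\in\Psi$, $\nabla\psi(0)\in K_\sigma$ and $\sigma'$ extends $\sigma$, then $\psi(x^s(\sigma'))=\psi(x^s(\sigma))$ for all $s$.*

*(iii) If $e_i\in K_\sigma$, then every $x^s(\sigma)$ has $i$-th coordinate $x_i$.*

*Proof* We move one scenario $r$ to a point $x'$ and leave all others at $x$. Put $\lambda:=C_1N_x+2$. By (1) and (2), property (i) holds for small $\varepsilon$ if

$$|x'-x|=O(\varepsilon),\qquad w_r\gamma_r\cdot(x'-x)\le-\lambda\varepsilon+o(\varepsilon). \tag{3}$$

Let $u_j:=\nabla\psi_j(0)$ and $K_j:=\operatorname{span}\{u_1,\dots,u_j\}$.

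**Case 1:** $\kappa(G\mid K_j)\ge\kappa-j$ for all $j\le l$. Since $l<\kappa$, some $\gamma_r$ lies outside $K_l$. Choose $\Delta\perp K_l$ with $w_r\gamma_r\cdot\Delta=-1$, and take $x':=c(\lambda\varepsilon)$ from (R2) with $\Theta=\sigma$. Then (3) holds, and all $\psi_j$ have the same values at $x'$ as at $x$.

**Case 2:** There is a first index $j\le l$ with $\kappa(G\mid K_j)<\kappa-j$. Note that $j\geq1$. Put $m:=\kappa-j-1$, so that $m\ge l-j\ge0$. Choose $a_1,\dots,a_m$ as in Definition 3, allowing zero vectors, such that

$$G\subset V+\mathbb Ru_j,\qquad V:=K_{j-1}+\operatorname{span}\{a_1,\dots,a_m\}.$$

The choice of $j$ gives $\kappa(G\mid K_{j-1})\ge m+2$, which has two consequences. First, some $\gamma_r$ lies outside $V$, so $w_r\gamma_r\in\beta u_j+V$ with $\beta\ne0$. Second, every vector in $u_j+V$ has more than $2^m$ nonzero entries, since otherwise it could serve as $a_{m+1}$.

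A *family of witnesses of order $b$* consists of one point $\xi^I$ for each index set $I$ with at most $b$ elements. Each $\xi^I$ must satisfy (3) and agree with $x$ on the coordinates in $I$.

*Initial witnesses.* Let $I$ have at most $2^m$ elements, and put $\mathbb R^I:=\operatorname{span}\{e_i:i\in I\}$. Then $u_j\notin V+\mathbb R^I$. Hence there is $\Delta\perp V+\mathbb R^I$ with $u_j\cdot\Delta=-1/\beta$, and thus $w_r\gamma_r\cdot\Delta=-1$.

Apply (R2) to $\psi_1,\dots,\psi_{j-1}$ together with the coordinates in $I$. Along the curve, $\psi_j(c(t))=\psi_j(x)-t/\beta+o(\varepsilon)$. By the intermediate value theorem, there is $t=\lambda\varepsilon+o(\varepsilon)$ with $\psi_j(c(t))=\psi_j(x)-\lambda\varepsilon/\beta$. We set $\xi^I:=c(t)$.

This gives witnesses of order $2^m$ in a common level set of $\psi_1,\dots,\psi_j$. On this set, $\psi_1,\dots,\psi_{j-1}$ take their values at $x$.

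*Halving.* Suppose we have witnesses of order $2b$ in a common level set of the functions processed so far, and let $\psi$ be the next function of $\sigma$. For $I$ with at most $b$ elements, let $J_I$ be the convex hull of the values $\psi(\xi^{I'})$ over all witnesses with $I'\supset I$. Any two of these intervals meet, because $J_I$ and $J_{I'}$ both contain $\psi(\xi^{I\cup I'})$. Hence all of them share a point $\theta$.

For each $I$, the value $\theta$ lies between the values of $\psi$ at two witnesses that agree with $x$ on $I$. Join these witnesses by (R3), applied to the functions processed so far together with the coordinates in $I$. The path contains a point with $\psi=\theta$. This point satisfies (3), since it is within $o(\varepsilon)$ of a segment whose ends do.

We obtain witnesses of order $b$ in the same level set, on which $\psi$ is now also constant. After $l-j\le m$ such steps the order is at least one, and we set $x':=\xi^\emptyset$.

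**Conclusion:** There are finitely many sequences, and the vectors $\Delta$ can be chosen independently of $x$ and $\varepsilon$. So one constant $R$ suffices.

In Case 2, we make each choice depend only on $x$, $\varepsilon$ and the functions processed up to that step. Then $\sigma$ and all its extensions give the same values to $\psi_1,\dots,\psi_l$ in every scenario. The same is true if $\sigma$ falls under Case 1, where these are the values at $x$. Property (ii) now follows from (R1).

If $e_i\in K_\sigma$, then the $i$-th coordinate is constant on level sets of $\sigma$. The level set through $x'$ contains $x$ in Case 1, and $\xi^{\{i\}}$ in Case 2. This proves (iii). ∎

**Lemma 3** (second volume bound) *Under the assumptions of Lemma 2, $L(\varepsilon)=\Omega(\varepsilon^{-\kappa/2})$.*

*Proof* Fix an $\varepsilon$-tree and $x\in\mathcal C$. Choose $R'$ such that every $\psi\in\Psi$ differs from $\psi(x)$ by at most $R'\varepsilon$ within distance $R\varepsilon$ of $x$.

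**Descent:** We start at the root with the empty sequence $\sigma$. We maintain that the current node contains $T(\sigma')$ for every extension $\sigma'$ of $\sigma$. By (i), the current node is never a leaf. Suppose it is cut at the value $t$ of a variable with associated function $\psi$.

* If $|\psi(x)-t|>R'\varepsilon$, all these tuples lie on the side of $\psi(x)$, and we go there.
* Otherwise, if $\nabla\psi(0)\in K_\sigma$, one child contains all these tuples, and we go there. This follows from (ii) for a second-stage cut, and from (iii) for a first-stage cut.
* Otherwise, if $\sigma$ has length less than $\kappa-1$, we append $\psi$ and proceed as in the preceding case.
* Otherwise, we put $\psi_\kappa:=\psi$ and stop.

The tree is finite, so the descent stops at an inner node $n$.

**Counting:** The functions $\psi_1,\dots,\psi_\kappa$ have independent gradients at $0$, and $\psi_\kappa(x)$ is within $R'\varepsilon$ of the cut value of $n$. Each $\psi_j$ with $j<\kappa$ was appended at an ancestor whose cut value $t_j$ is within $R'\varepsilon$ of $\psi_j(x)$.

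At $n$, the interval of the variable cut at that ancestor lies on one side of $t_j$. It also contains a coordinate of $T(\sigma)$, which is within $R'\varepsilon$ of $\psi_j(x)$. One endpoint of the interval lies between these two values, and so is within $R'\varepsilon$ of $\psi_j(x)$ as well.

Hence $x$ belongs to a set

$$\{\xi\in\mathcal C:\ |\psi_j(\xi)-t_j'|\le R'\varepsilon,\ j=1,\dots,\kappa\},$$

where each $t_j'$ is a variable bound or the cut value of $n$. For each $n$, the number of such sets is bounded by a constant. Using $\psi_1,\dots,\psi_\kappa$ as coordinates of a chart shows that each set fills a fraction $O(\varepsilon^{\kappa/2})$ of $\mathcal C$. Since these sets cover $\mathcal C$, there are $\Omega(\varepsilon^{-\kappa/2})$ inner nodes. ∎

### 4.3 Upper bounds

The trees we construct first isolate the distance from the minimizer, and then make the scenarios agree on $G$. The following lemma shows that this agreement suffices.

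**Lemma 4** (local model) *Let Assumption 1 hold, and let $\tau\ge0$. There are constants $W_0,\omega,C_2>0$ with the following property. Let $0<W\le W_0$, and let points $(x^s,y_s)\in\mathcal X\times\mathcal Y_s$ satisfy $\|x^s-x^1\|_\infty\le W$. Suppose they violate each constraint by at most $\tau W^2$, and $\sum_sw_sf_s(x^s,y_s)\le\tau W^2$. Then $z:=(x^1,y_1,\dots,y_{N_s})$ satisfies*

$$\sum_sw_sf_s(x^s,y_s)\ge\sum_sw_s\gamma_s\cdot x^s+\omega|z|^2-C_2W^2.$$

*Proof* As $W\to0$, every accumulation point of such $z$ is feasible with value at most $0$, and thus equals $0$. By compactness, for small $W_0$ all points lie in any prescribed neighborhood of $0$. Define

$$Q_s:=\Lambda_s-\gamma_s\cdot x+c\Big(|h_s|^2+\sum_{j\text{ active}}g_{s,j}^2\Big).$$

Both $Q_s$ and its gradient vanish at $0$. If a symmetric matrix $H$ is positive definite on the null space of $J$, then $H+cJ^\top J$ is positive definite for large $c$ [20, Lemma 3.2.1]. By the second-order condition and (1), we can therefore fix $c$ and $\omega>0$ such that $\sum_sw_sQ_s(x^1,y_s)\ge2\omega|z|^2$ near $0$.

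For an active constraint we have $\mu_{s,j}>0$. Near $0$, the term $\mu_{s,j}g_{s,j}+cg_{s,j}^2$ is thus nonpositive if $g_{s,j}\le0$, and it is $O(W^2)$ otherwise. The terms in $h_s$ are also $O(W^2)$. Hence

$$f_s(x^s,y_s)\ge\gamma_s\cdot x^s+Q_s(x^s,y_s)-O(W^2).$$

Finally, $|Q_s(x^s,y_s)-Q_s(x^1,y_s)|=O((|z|+W)W)\le\omega|z|^2+O(W^2)$. Summing with weights $w_s$ gives the claim. ∎

We next define the added variables. Take $a_1,\dots,a_\kappa$ from Definition 3. After projection, we may assume that they vanish outside the $q$ relevant coordinates. Split the support of each $a_j$ recursively into halves, as evenly as possible, down to singletons. For each resulting block, including the whole support, let $a$ be the restriction of $a_j$ to that block. Add a variable $u=a\cdot x$ to every scenario. This adds at most $\kappa(2q-1)$ variables per scenario.

To *cut $a\cdot x^s$* means to cut the instance of this variable in scenario $s$. Cuts that miss the interior of the current interval are skipped. A point $x^s$ is *admissible* at a node if it lies in the first-stage box and all values $a\cdot x^s$ lie in the intervals of scenario $s$. A node is *empty* if some scenario has no admissible point. Both SP and LP equal $+\infty$ at an empty node.

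The next two lemmas hold for any subspace $G\neq\{0\}$ and do not use Assumption 1. Both concern a node whose first-stage box has width at most $W$, and a number $\delta\in(0,W]$.

**Lemma 5** (separation) *Let $a$ be an added form with at most $2^k$ nonzero entries. Suppose that, for some $\alpha$ and scenarios $s\ne t$, all admissible points satisfy $a\cdot x^s\le\alpha$ and $a\cdot x^t\ge\alpha+\delta$. Then the node can be branched into $O((W/\delta)^k)$ empty leaves.*

*Proof* Suppose first that $a$ has a single nonzero entry $i$. Cut the first-stage variable $x_i$ where $a\cdot x=\alpha+\delta/2$. One child excludes scenario $s$, and the other excludes scenario $t$.

Otherwise, let $a=a'+a''$ be the split into halves. Cut $a'\cdot x^s$ into $O(W/\delta)$ pieces, in each of which its admissible values lie in an interval $[\beta,\beta+\delta/4]$. In each piece, cut $a'\cdot x^t$ at $\beta+\delta/2$.

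In the upper child, the hypothesis holds for $a'$ with gap $\delta/4$. In the lower child,

$$a''\cdot x^s\le\alpha-\beta,\qquad a''\cdot x^t\ge\alpha-\beta+\delta/2,$$

so it holds for $a''$ with gap $\delta/2$. Induction on $k$ completes the proof. ∎

**Lemma 6** (agreement) *The node can be branched into $O((W/\delta)^\kappa)$ leaves such that, at each nonempty leaf, all admissible points satisfy $|a_j\cdot(x^s-x^1)|\le2\delta$ for all $j$ and $s$.*

*Proof* Put $M:=W/\delta$, and declare the node open. We process $a_\kappa,a_{\kappa-1},\dots,a_1$ in this order.

At each open node, cut $a_j\cdot x^1$ into $O(M)$ pieces, with admissible values in intervals $[\beta,\beta+\delta]$. In each piece, and for $s=2,\dots,N_s$ in turn, cut $a_j\cdot x^s$ at $\beta-\delta$ and $\beta+2\delta$. Only the middle part stays open. Each outer part satisfies the hypothesis of Lemma 5, and is closed with $O(M^{j-1})$ empty leaves.

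Before $a_j$ is processed, there are $O(M^{\kappa-j})$ open nodes. This step therefore creates $O(M^{\kappa-j}\cdot M\cdot M^{j-1})=O(M^\kappa)$ empty leaves. At the end there are $O(M^\kappa)$ open nodes, and they satisfy the stated inequalities. ∎

*Proof of Theorem 2* The lower bounds are Lemmas 1 and 3. For the upper bounds, take the $\tau$ obtained from Assumption 3 when using LP, and $\tau=0$ when using SP. Put $C_3:=C_2+\tau+1$.

**Localization:** Start from $\mathcal X$ for (a), and from the box of all original variables for (c). Repeatedly halve all edges. We stop at a box of width $W$ and distance $D$ from $0$, and call it *final*, when

$$W\le W_0\quad\text{and}\quad C_3W^2\le\omega D^2+\varepsilon.$$

A nonfinal box with $W\le W_0$ has $D=O(W)$ and $W>\sqrt{\varepsilon/C_3}$. Each generation therefore contains $O(1)$ nonfinal boxes and $O(1)$ final boxes, and every final box has $W=\Omega(\sqrt\varepsilon)$. Summing a geometric series gives

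$$\sum_{\text{final boxes}}W^{-k}=O(\varepsilon^{-k/2})\qquad\text{for each fixed }k\ge1. \tag{4}$$

**Fathoming:** Consider a descendant of a final box at which all admissible points satisfy

$$\sum_sw_s\gamma_s\cdot(x^s-x^1)\ge-W^2. \tag{5}$$

Suppose its bound is below $-\varepsilon$. The subproblem solutions then satisfy the hypotheses of Lemma 4, and $|z|\ge D$. By (1), the bound is at least

$$-W^2+\omega D^2-(C_2+\tau)W^2\ge-\varepsilon,$$

which is a contradiction.

**Conclusion:** Let $c_0>0$ be a sufficiently small constant. For (a), cut each final box into pieces of length at most $c_0W^2$ in the $q$ relevant coordinates. This gives $O(W^{-q})$ leaves satisfying (5).

For (c), apply Lemma 6 to each final box with $\delta=c_0W^2$. Every $\gamma_s$ is a fixed linear combination of the $a_j$. We thus obtain $O(W^{-\kappa})$ leaves, each of which is empty or satisfies (5). In both cases, (4) gives the result. ∎

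### 4.4 Scaling with $N_s$ and $N_x$

It remains to evaluate $\kappa$. For $N_s\ge2$, we say that the gradients are in *general position* if $q=N_x$, $p=\min\{N_s-1,N_x\}$, and every nonzero vector of $G$ has at least $N_x-p+1$ nonzero entries. This holds for almost all $(\gamma_s)$ satisfying (1), since $\gamma_1,\dots,\gamma_{N_s-1}$ are free and almost all matrices have no vanishing maximal minor.

**Lemma 7** (dyadic rank) *If $G\ne\{0\}$, then $\kappa\le p-1+\lceil\log_2(q-p+2)\rceil$. Equality holds in general position.*

*Proof* Put $k:=\lceil\log_2(q-p+2)\rceil$. A reduced echelon basis of $G$ consists of vectors with at most $q-p+1\le2^k-1$ nonzero entries. Write one of them as a sum of vectors $a_1,\dots,a_k$ with at most $1,2,\dots,2^{k-1}$ nonzero entries. Use the others as $a_{k+1},\dots,a_{k+p-1}$. This proves the inequality.

Conversely, let $G\subset\operatorname{span}\{a_1,\dots,a_\kappa\}$ as in Definition 3. Removing the last $p-1$ vectors lowers the dimension by at most $p-1$. The span of the remaining ones therefore contains a nonzero vector of $G$. This vector has at most $2^{\kappa-p+1}-1$ nonzero entries. In general position it follows that $2^{\kappa-p+1}\ge q-p+2$. ∎

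Combining Lemma 7 with Theorem 2 gives a threshold.

**Corollary 1** (when second-stage branching pays) *Let Assumption 1 hold, with gradients in general position. Then $P(\varepsilon)=\Theta(\varepsilon^{-N_x/2})$.*

*(a) If $N_s>N_x$, then $L(\varepsilon)=\Theta(\varepsilon^{-N_x/2})$. Under Assumption 2, this also holds for $N_s=N_x$.*

*(b) If $N_s<N_x$, then*

$$\kappa=N_s-2+\lceil\log_2(N_x-N_s+3)\rceil<N_x.$$

*The extension in Theorem 2(c) achieves $L(\varepsilon)=O(\varepsilon^{-\kappa/2})$. No formulation with the same value functions that satisfies Assumptions 1 and 2 achieves a smaller order.*

For example, with two scenarios and $N_x=15$, the smallest first-stage tree has order $\varepsilon^{-7.5}$. Second-stage branching in the extended problem reduces this to $\varepsilon^{-2}$. Large gains can also occur with many scenarios if the gradients have low rank, since $\kappa\le p-1+\lceil\log_2(N_x+1)\rceil$ by Lemma 7.

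## 5 Comparison with dualized nonanticipativity constraints

Dualizing the NACs gives stronger bounds than dropping them, and achieves second-order convergence for smooth value functions [5]. For nonsmooth value functions, second-stage branching with dropped NACs can still give smaller trees.

**Example 2** Let $\mathcal X=[-1,1]^{N_x}$, $w_1=w_2=1/2$ and $\ell(x):=\sum_ix_i$. Take

$$
\begin{aligned}
f_1&=|x|^2+y_1\ell(x),&&y_1\in[-1,1],\\
f_2&=|x|^2+y_2,&&y_2\in[0,N_x],\quad y_2\ge\pm\ell(x).
\end{aligned}
$$

Then $v_1=|x|^2-|\ell(x)|$, $v_2=|x|^2+|\ell(x)|$ and $f^*=0$.

**Proposition 1** (separation from Lagrangian bounds) *In Example 2, every first-stage tree that certifies the tolerance $\varepsilon$ with Lagrangian bounds has $\Omega(\varepsilon^{-(N_x-1)/2})$ leaves, even with optimal multipliers at each node. After adding the variables of Sect. 4.3 for $G=\mathbb R(1,\dots,1)$, there are $\varepsilon$-trees with $O(\varepsilon^{-\lceil\log_2(N_x+1)\rceil/2})$ leaves. The latter order is strictly smaller for $N_x\ge5$.*

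*Proof* **Lower bound:** Let a leaf $X$ contain a point $x$ with $\ell(x)=0$ and $|x|^2\le\varepsilon$. Suppose it also contains $x\pm\eta$, where $\eta=6\varepsilon e_i$ for some $i$. For any multiplier, the Lagrangian bound of $X$ is at most

$$\tfrac14v_1(x+\eta)+\tfrac14v_1(x-\eta)+\tfrac12v_2(x)\le-2\varepsilon+18\varepsilon^2,$$

because the multiplier terms cancel. For $\varepsilon<1/18$, this is below $-\varepsilon$.

Every such $x$ is therefore within $6\varepsilon$ of a vertex of its leaf in the maximum norm. These points form a ball of dimension $N_x-1$ and radius $\sqrt\varepsilon$. Covering it requires $\Omega(\varepsilon^{-(N_x-1)/2})$ vertices, and hence as many leaves up to a constant factor.

**Upper bound:** Halve the edges of $\mathcal X$ until $W\le1$ and $W^2\le D^2+\varepsilon$. The estimate (4) holds as before. Any tuple in a final box has value at least $D^2-\frac12|\ell(x^1)-\ell(x^2)|$. By Lemma 6, $O(W^{-\kappa})$ leaves suffice to make this at least $D^2-W^2\ge-\varepsilon$. The proof of Lemma 7, with $p=1$ and $q=N_x$, gives $\kappa=\lceil\log_2(N_x+1)\rceil$. ∎

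## 6 Summary and outlook

We compared the smallest trees obtainable with and without second-stage branching when the NACs are dropped. A higher convergence order does not imply a smaller tree: for one first-stage variable, the sizes coincide. At regular minimizers, and under the constant rank condition, the best clustering exponent over all formulations is half the dyadic rank of the scenario gradients. In general position, it improves on first-stage branching exactly when $N_x>N_s$.

These results concern tree size for a fixed problem. They do not compare run times, since first-stage trees require global subproblem solutions while MUSE-BB solves linear programs. Our constructions also use knowledge of the minimizer and its gradients, and we do not claim that the branching rule of MUSE-BB attains the bounds.

Three questions remain open. The first is whether Assumption 2 can be dropped for analytic problems. The second is to find the exponent for a given formulation, without added variables. The third is whether a practical rule can use scenario gradients to choose the second-stage variables on which to branch.
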